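\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathscr A}}
\newcommand{\AN}{{\mathscr A}^{(N)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\step}[1]{\vspace{3mm}\noindent{\it $\circ$ #1}}

\begin{document}

\title[Finite-server queues on a dynamically evolving graph]{Finite-server queues on a dynamically evolving graph:\\ stability and heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies open queueing networks with Poisson arrivals and finitely many exponential servers per node. A finite irreducible Markov chain, evolving on the time scale of the queues, modulates the arrival rates, the service rates and the {\it routing}. The leading example is a graph whose links fail and are repaired. We obtain (a)~a necessary and sufficient stability criterion in terms of saturated subnetworks, (b)~a heavy-traffic limit at every boundary point of the stability region, in which the bottleneck queues converge to a reflected Brownian motion, and (c)~convergence of the stationary distributions and all their moments when this Brownian motion satisfies its stability condition. In general neither the stability region nor the reflection matrix is that of the time-averaged network. The reflection matrix is determined by one null recurrent Markov chain per bottleneck. We give closed-form results for a tandem and for a symmetric fully connected network whose links fail simultaneously.
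\end{abstract}

\maketitle

\section{Introduction}
When the links of a network alternate between `up' and `down', it is tempting to replace all routing rates by their time averages. For infinite-server nodes, Mandjes, Starreveld and Bekker \cite{MSB} give support to this idea. In their diffusion limit the centering and the drift matrix are those of the averaged network, and the link dynamics only add noise. The first open direction they list is to treat nodes with one or several servers. One then has to decide when the network is stable, and to understand what happens when a queue empties.

This paper answers both questions for links that evolve on the time scale of the queues, and shows that averaging fails in both. While a server idles, other nodes miss the clients it would have sent. Which nodes miss them depends on which links are up {\it during the idle time}. The link configuration is then atypical, since a queue tends to empty when the links that feed it are down. In heavy traffic the fraction of idle time vanishes, but the bias persists, and it changes the directions of reflection of the limit process.

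We allow any finite irreducible background chain to modulate all rates of an open network with Poisson arrivals and finitely many exponential servers per node.
\begin{itemize}
\item[$\circ$] We first give a recursion, in terms of the stationary regimes of saturated subnetworks, that identifies the set $B$ of unstable nodes (Theorem \ref{T1}). It covers the critical case and describes the boundary of the stability region.
\item[$\circ$] The main result is Theorem \ref{T2}. If the rates approach any point of this boundary at speed $N^{-1/2}$, then, for converging initial conditions, the diffusion-scaled queues in $B$ converge to a reflected Brownian motion with drift $\theta$ and reflection matrix $R=I-P^{\rm T}$. Here $P_{ij}$ is the long-run fraction of the clients missed through idleness at $i$ that would have reached bottleneck $j$ next, not counting those that would have returned to $i$. It is computed with all other bottlenecks saturated. Non-bottleneck nodes and arbitrary feedback are allowed.
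\item[$\circ$] If $R^{-1}\theta<0$, the networks are eventually stable, and their scaled stationary distributions converge with all moments. If a component of $R^{-1}\theta$ is positive, they are eventually unstable (Theorem \ref{T3}).
\end{itemize}
When all nodes are single-server bottlenecks, $P$ follows from a quadratic matrix equation. In that case the averaged rates impose essentially no constraint on $P$ beyond its zero pattern (Proposition \ref{Pany}).

For static networks, these three results correspond to those of Goodman and Massey \cite{GM}, of Reiman \cite{REI} and Chen and Mandelbaum \cite{CM}, and of Gamarnik and Zeevi \cite{GZ} and Budhiraja and Lee \cite{BL09}. All of them use a fixed routing matrix. The closest heavy-traffic result with modulated routing is due to Budhiraja and Liu \cite{BLIU}, whose background processes are much faster or much slower than the queues. Modulation on the time scale of the queues is treated in \cite{DVZ,HG} for parallel queues, between which clients do not move. Miyazawa \cite{MIY} proves a network limit with queue-dependent arrival and service speeds and fixed routing, and leaves queue-dependent routing as a conjecture. Product forms exist for specially designed rerouting rules \cite{KDO}. We know of no earlier heavy-traffic limit for open networks with general routing modulated on the time scale of the queues.

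Several ingredients come from elsewhere. The stability analysis combines the construction of Loynes \cite{LOY} with saturation arguments in the spirit of \cite{BF,BJL,SZP}. Related work of Sarotte, Soprano-Loto and Baccelli, on modulated arrivals and services away from criticality, is described in \cite{BP}. Our `extra client' is the second-class particle of interacting particle systems \cite{LIG}. Reflection directions obtained by averaging over a null recurrent chain appear in the work of da Costa, Menshikov and Wade \cite{CMW}, who extend results of Menshikov and Petritis on recurrence and passage times of zero-drift walks in the quadrant. We use occupation measures as in \cite{KUR}, and our treatment of corners is an analogue of the boundary property of Reiman and Williams \cite{RW}. Two difficulties are specific to our setting. The chain attached to a face contains all the non-bottleneck queues, and the corners must be controlled before the limit is known to be a reflected Brownian motion.

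Section 2 introduces the model and Section 3 deals with stability. Section 4 proves the heavy-traffic limit. Section 5 treats the stationary regime and the computation of $P$. Examples follow in Section 6, and Section 7 concludes.

\section{Model description}
The nodes are $V=\{1,\ldots,n\}$, and $0$ denotes the outside. The background process $X(\cdot)$ is an irreducible Markov chain on a finite set $E$, with generator $Q=(q_{k\ell})$ and invariant law $(\pi_k)$. Node $i$ has $c_i\in\{1,2,\ldots\}$ servers and unlimited waiting room. When $X(t)=k$, clients arrive at node $i$ at rate $\lambda_i(k)\geqslant0$. Each busy server at $i$ sends its client to $j\in V\cup\{0\}$ at rate $\mu_{ij}(k)\geqslant 0$, where $\mu_{ii}=0$. Put $\mu_i:=\sum_j\mu_{ij}$, and let $M(t)$ be the vector of queue lengths. With $e_i$ the unit vectors and $e_0:=0$, the chain $(X,M)$ has generator
\begin{align*}
\A f(k,m)=\,&\sum_\ell q_{k\ell}f(\ell,m)+\sum_i\lambda_i(k)\big(f(k,m+e_i)-f(k,m)\big)\\
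&+\sum_{i,j}(m_i\wedge c_i)\,\mu_{ij}(k)\big(f(k,m-e_i+e_j)-f(k,m)\big).
\end{align*}
Draw an arc $0\to i$ if $\lambda_i(k)>0$ for some $k$, and an arc $i\to j$ if $\mu_{ij}(k)>0$ for some $k$. We assume throughout that the network is {\it open}, meaning that this graph on $V\cup\{0\}$ is strongly connected. Then $(X,M)$ is irreducible. We call the network {\it stable} if this chain is positive recurrent. The {\it averaged network} has the constant rates $\bar\lambda_i=\sum_k\pi_k\lambda_i(k)$ and $\bar\mu_{ij}=\sum_k\pi_k\mu_{ij}(k)$.

\begin{remark}\label{Rlink}{\em
In the link model of \cite{MSB}, $X$ consists of independent two-state chains, each of which switches a block of links. Let ${\mathbb I}(i,j,k)$ indicate that link $(i,j)$ is up in state $k$. A client who finds the link down is lost with probability $f_{ij}$, and otherwise stays. Thus $\lambda_i(k)=\lambda_i$ and, for $j\in V$,
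\[\mu_{ij}(k)=\mu_{ij}{\mathbb I}(i,j,k),\qquad \mu_{i0}(k)=\mu_{i0}+\sum_{j\in V}\mu_{ij}f_{ij}\big(1-{\mathbb I}(i,j,k)\big).\]
Our model also covers rerouting rules that depend only on the link states.\hfill$\Diamond$}
\end{remark}

We construct the network from clocks which, given $X$, are independent Poisson processes. Node $i$ has an arrival clock of intensity $\lambda_i(X(t))$, and clocks $(i,j,s)$ of intensity $\mu_{ij}(X(t))$ for $s=1,\ldots,c_i$. When $(i,j,s)$ rings, a client moves from $i$ to $j$ if $M_i\geqslant s$; otherwise the ring is {\it wasted}. Any prescribed finite sequence of clocks belonging to arcs can ring in a unit time interval, with no other rings and with $X$ ending in a prescribed state. This event has positive probability.

The construction allows infinite queue lengths. To {\it saturate} $S\subseteq V$ is to set $M_i=\infty$ for $i\in S$. The other nodes then form an open network of the same type, in which $S$ belongs to the outside.

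We write $|m|=\sum_im_i$ and $m_S=(m_i)_{i\in S}$. Inequalities between vectors are componentwise, and $C$ is a positive constant that may change from line to line. In time integrals, functions of the state are evaluated along the path. A function has {\it bounded increments} if it changes by a bounded amount when $k$ changes or one client is added. Since rates and jumps are bounded, Dynkin's formula applies to all functions of at most exponential growth.

\section{Prelimit results}
We first compare networks driven by the same clocks. This gives a Lyapunov function for every stable network, and then the stability criterion.

\subsection{Monotonicity}
Let $M$ and $M'$ start from $m\leqslant m'$ and use the same $X$ and the same clocks. A ring of $(i,j,s)$ acts differently on them only if $M_i<s\leqslant M_i'$, and it then preserves the order. Hence $M(t)\leqslant M'(t)$ for all $t$.

If $m$ is finite and $m'=m+e_l$, the two networks differ by one {\it extra client} until that client leaves. It jumps from $i$ to $j$ at rate $\mu_{ij}(X)1_{\{M_i<c_i\}}$. Adding clients one at a time, we see that common rings never increase the $\ell^1$ distance between two networks, and that for finite $m\leqslant m'$
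\begin{equation}\label{contr}
|M'(t)|-|m'|\leqslant|M(t)|-|m|.
\end{equation}

\subsection{A Lyapunov function}
Suppose the network is stable. By \eqref{contr}, the function $\Delta_T(k,m):=\E_{k,m}|M(T)|-|m|$ is nonincreasing in $m$. Also $\Delta_T(k,0)=o(T)$, because $|M(T)|/T$ tends to $0$ in probability and is bounded in $L^2$.

Let $\Lambda_{k,l}(T)$ be the expected number of additional departures from the network during $[0,T]$ when it starts from $(k,\infty e_l)$ instead of $(k,0)$. Every departure in the smaller system is a departure in the larger one. Suppose the smaller one is empty at an integer time. If in the next unit of time only the first-server clocks along a path from $l$ to $0$ ring, in that order, there is an additional departure. Since the probability of being empty has a positive limit,
\begin{equation}\label{extra}
\liminf_{T\to\infty}\Lambda_{k,l}(T)/T>0.
\end{equation}
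Now $\Delta_T(k,re_l)\to\Delta_T(k,0)-\Lambda_{k,l}(T)$ as $r\to\infty$. We can therefore choose $T_0\geqslant1$, and then $r$, such that $\Delta_{T_0}(k,re_l)\leqslant-1$ for all $k$ and $l$. By monotonicity $\Delta_{T_0}(k,m)\leqslant-1$ for $|m|>K_0:=nr$. The function $W(k,m):=\int_0^{T_0}\E_{k,m}|M(t)|\,\dd t$ satisfies $\A W=\Delta_{T_0}$. Since $|\Delta_t|\leqslant Ct$, we have proved the following.

\begin{proposition}\label{PW}
For a stable network there is a function $W\geqslant0$, nondecreasing in $m$, such that $W-T_0|m|$ is bounded and $\A W\leqslant-1$ for $|m|>K_0$.
\end{proposition}

In particular $W$ has bounded increments. For any $f$ with bounded increments and $0<\delta\leqslant1$,
\begin{equation}\label{expo}
\A\ee^{\delta f}\leqslant\delta\ee^{\delta f}(\A f+C\delta).
\end{equation}
Take $f=W$ and $\delta$ small. The drift criteria of \cite{MT} show that a stable network is exponentially ergodic, that its stationary law has an exponential moment, and that it stays stable under small changes of the rates.

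\subsection{Stability}
Call $S$ {\it admissible} if the $S$-saturated network is stable; $V$ is always admissible. For such $S$ and $i\in S$, let $d_i(S)$ be the stationary mean, in the $S$-saturated network, of the drift
\[b_i(k,m):=\lambda_i(k)+\sum_l(m_l\wedge c_l)\mu_{li}(k)-(m_i\wedge c_i)\mu_i(k).\]

Take $X$ and the clocks stationary on the whole time axis. The state at time $t$ of the network started empty at time $u$ increases, as $u\downarrow-\infty$, to a possibly infinite vector $M^*(t)$. The process $M^*$ follows the dynamics. Its set $B$ of infinite coordinates does not depend on $t$, so it is deterministic by ergodicity. Put $U:=V\setminus B$. Then $(X,M_U^*)$ is a stationary version of the $B$-saturated network, so $B$ is admissible. Denote the law of $(X(0),M^*_U(0))$ by $\Pi$.

For the network started empty at time $0$, stationarity gives
\[\PP\big(M_U(t)=M_U^*(t)\big)\to1,\qquad M_i(t)\to\infty\ \text{ in probability for }i\in B.\]
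Both statements survive conditioning on $X(0)$. They also hold from any finite $m$. Indeed, that network lies between the one started empty and the $B$-saturated one started from $m_U\vee M_U^*(0)$, and the latter merges with $M^*$ by the time it empties $U$. Dynkin's formula now gives $\E M_i(t)/t\to d_i(B)$ for $i\in B$. In particular $d_i(B)\geqslant0$.

Let $S$ be admissible, and put $S':=\{i\in S:d_i(S)\geqslant0\}$. By monotonicity $B\subseteq S$, and $d_i(S)\geqslant d_i(B)$ for $i\in B$. Hence
\begin{equation}\label{incl}
B\subseteq S'.
\end{equation}
Apply \eqref{incl} to the $S'$-saturated network, in which $S\setminus S'$ is admissible and has only negative drifts. That network has no unstable nodes, so $S'$ is admissible.

If $S\neq B$, then $S'\ne S$. To see this, note that $\sum_{i\in S\setminus B}d_i(S)$ is the long-run rate of entries into $U$ minus that of exits from $U$, with $S$ saturated. With only $B$ saturated this difference is zero. Saturating $S\setminus B$ leaves the entries unchanged. It strictly increases the exit rate, by \eqref{extra} applied to the $B$-saturated network. So the sum is negative.

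Call the network {\it critical} if $B\neq\emptyset$ and $d_i(B)=0$ for all $i\in B$; the nodes of $B$ are then its {\it bottlenecks}. Add $\eta>0$ to every $\mu_{i0}(k)$ in a critical network. By monotonicity $B$ stays admissible and its drifts become negative, so \eqref{incl} shows that the new network is stable. Conversely, for fixed $Q$ the quantity $\sum_{i\in B}d_i(B)=\lim\E|M(t)|/t$ is Lipschitz in $(\lambda,\mu)$. This follows by coupling the clocks of two networks, as each unmatched ring adds at most $2$ to their $\ell^1$ distance. A limit of stable networks is therefore stable or critical. We have established the following result.

\begin{theorem}\label{T1}
{\rm(a)} There is exactly one admissible set $B$ with $d_i(B)\geqslant0$ for all $i\in B$. The recursion $S_0=V$, $S_{r+1}=\{i\in S_r:d_i(S_r)\geqslant0\}$ runs through admissible sets and reaches $B$ in at most $n$ steps.

{\rm(b)} From any finite initial state, $(X(t),M_U(t))$ converges in law to $\Pi$. For $i\in B$, $M_i(t)\to\infty$ in probability and $\E M_i(t)/t\to d_i(B)$. The network is stable if and only if $B=\emptyset$.

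{\rm(c)} Among the open networks with given $Q$ and $(c_i)$, the stable ones form an open set, whose boundary consists of the critical ones.
\end{theorem}

\section{Scaling limit: functional central limit theorem}
Fix a critical network. In the $N$-th network each rate $r$ among the $\lambda_i(k)$, $\mu_{ij}(k)$ and $q_{k\ell}$ is replaced by $r^{(N)}$, where
\begin{equation}\label{HT}
\sqrt N\,(r^{(N)}-r)\to r'\in{\mathbb R}\qquad\text{as }N\to\infty.
\end{equation}
Its generator is $\AN$, and $\eps:=N^{-1/2}$. We study $\eps M(Nt)$, omitting the index $N$ from $X$ and $M$. Speeding up time multiplies all rates by $N$, so this is the finite-server analogue of the scaling $\alpha=1$ in \cite{MSB}. Throughout, $N$ is large, and constants depend neither on $N$ nor on the initial state.

\step{Corrected queue lengths.}
Write $\xi=(k,m_U)$ for a state of the $B$-saturated critical network. For $l\in U$ and $j\in B\cup\{0\}$, let $a_{lj}(\xi)$ be the probability that an extra client placed at $l$ in this network leaves $U$ by jumping to $j$. These probabilities sum to $1$, since $U$ empties eventually. For $l\in B\cup\{0\}$ put $a_{lj}:=1_{\{l=j\}}$.

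For $j\in B$ the drift $b_j$ of the saturated network is a bounded function of $\xi$ with $\Pi(b_j)=0$. By exponential ergodicity we can define, with the expectation taken in that network,
\[h_j(\xi):=\int_0^\infty\E_\xi\, b_j(X(t),M_U(t))\,\dd t,\qquad H_j(k,m):=m_j+h_j(\xi)+C_0.\]
Let $\bar\A$ be $\A$ with $m_i\wedge c_i$ replaced by $c_i$ for $i\in B$, acting on states with $m_B\in{\mathbb Z}^B$. Then $\bar\A h_j=-b_j$, so $\bar\A H_j=0$.

An extra client in $U$ increases $b_j$ by exactly the rate at which it jumps to $j$. Integrating over time gives
\begin{equation}\label{incr}
H_j(k,m+e_l)-H_j(k,m)=a_{lj}(\xi),\qquad l\in V\cup\{0\}.
\end{equation}
Together with $\bar\A h_j=-b_j$, this shows that $Qh_j(\cdot,m_U)$ is bounded uniformly in $m_U$. The kernel of $Q$ consists of the constants, so $H_j$ has bounded increments in $k$ as well. We choose $C_0$ such that
\begin{equation}\label{sand}
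m_j+1\leqslant H_j\leqslant m_j+|m_U|+C.
\end{equation}
For $i\in B$ and $j\in B\cup\{0\}$ with $j\neq i$, define
\[y_{ij}:=(c_i-m_i)^+\sum_l\mu_{il}(k)\,a_{lj}(\xi),\qquad y_{ii}:=0,\qquad y_i:=\sum_{j\in B\cup\{0\}}y_{ij}.\]
Thus $y_{ij}$ is the flow from $i$ to $j$ that is missed through idleness. Subtracting the wasted transitions from $\bar\A H_j=0$ and using \eqref{incr}, we obtain
\begin{equation}\label{AH}
\A H_j=y_j-\sum_{i\in B}y_{ij},\qquad|\AN H_j-\A H_j|\leqslant C\eps.
\end{equation}

Let $\bar\A'$ be $\bar\A$ with every rate $r$ replaced by $r'$. The drift and covariance of the limit will be
\begin{equation}\label{thG}
\theta_j:=\Pi(\bar\A'H_j),\qquad\Gamma_{ij}:=\Pi\big(\bar\A(H_iH_j)\big),\qquad i,j\in B.
\end{equation}
Both integrands are bounded functions of $\xi$. Indeed, $\bar\A(H_iH_j)$ is the sum over transitions of the rate times the product of the two increments. If $v^{\rm T}\Gamma v=0$, then $\sum_jv_jH_j$ is unchanged by every transition of $\bar\A$. Bringing one client from $0$ to $j$ along a path, and restoring $k$, changes this sum by $v_j$. So $v=0$, and $\Gamma$ is positive definite.

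We record two consequences of openness. For $i\in B$, fix a shortest path from $i$ to $0$, of length $\rho(i)$. Let $l_i$ be its second vertex, let $j_i$ be its first vertex after $i$ in $B\cup\{0\}$, and choose $k_i$ with $\mu_{il_i}(k_i)>0$. Then $a_{l_ij_i}(\xi)>0$ for all $\xi$. This is trivial if $l_i\notin U$. Otherwise, first-server clocks can remove all ordinary clients from $U$ without moving the extra one, and can then carry it along the path. Hence
\begin{equation}\label{pos}
y_{ij_i}>0\quad\text{whenever }k=k_i\text{ and }m_i<c_i.
\end{equation}
Moreover $j_i\notin B_i:=\{j\in B:\rho(j)\geqslant\rho(i)\}$. Cancelling the flows within $B_i$ gives
\begin{equation}\label{cut}
y_{ij_i}\leqslant\sum_{j\in B_i}\Big(y_j-\sum_{l\in B}y_{lj}\Big)+\sum_{l\in B\setminus B_i}y_l.
\end{equation}

\step{Time spent near a face.}
We need to know that $M_U$ is of order one even during the rare periods in which a bottleneck idles. Let $W(\xi)$ be given by Proposition \ref{PW} for the $B$-saturated network, with $W=0$ if $U=\emptyset$. As $W$ is nondecreasing, $\A W\leqslant\bar\A W$. So there is $\eta_0>0$ such that $\AN(W-\eta m_i)\leqslant-\frac12$ for $i\in B$, $\eta\in\{0,\eta_0\}$ and $|m_U|>K_0$. By \eqref{expo}, for a small $\delta>0$ and $F:=\ee^{\delta W}\geqslant1$,
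\[\AN\big(F\ee^{-\delta\eta m_i}\big)\leqslant-\tfrac\delta4F\ee^{-\delta\eta m_i}+C1_{\{|m_U|\leqslant K_0\}}\ee^{-\delta\eta m_i}.\]
Let $x$ be the initial state and $F_t:=F(X(t),M_U(t))$. The case $\eta=0$ and the maximal inequality for supermartingales give
\begin{equation}\label{Fb}
\E_xF_t\leqslant C+\ee^{-\delta t/4}F(x),\qquad\PP_x\Big(\sup_{t\leqslant T}F_t\geqslant a\Big)\leqslant\frac{F(x)+CT}a.
\end{equation}
With $\kappa:=\delta\eta_0$, the case $\eta=\eta_0$ gives
\begin{equation}\label{I1}
I_i(T):=\E_x\int_0^TF\ee^{-\kappa M_i}\,\dd t\leqslant CF(x)+C\,\E_x\int_0^T1_{\{|M_U|\leqslant K_0\}}\ee^{-\kappa M_i}\,\dd t.
\end{equation}

To bound the last term, consider $\phi:=\ee^{-\kappa H_i}\in(0,1]$. Let $\gamma$ be the sum, over the transitions of the $N$-th network, of the rate times the squared increment of $H_i$. By convexity and \eqref{AH},
\[\AN\phi+\kappa y_i+C\eps\geqslant\phi\gamma/C.\]
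Suppose $k=k_i$ and $|m_U|\leqslant K_0$. If $m_i\geqslant1$, the move from $i$ to $l_i$ lowers $H_i$ by $1-a_{l_ii}\geqslant a_{l_ij_i}\geqslant1/C$. Then $\phi\gamma\geqslant\ee^{-\kappa m_i}/C$ by \eqref{sand}. If $m_i=0$, then $y_i\geqslant1/C$ by \eqref{pos}. Dynkin's formula for $\phi$ therefore yields
\[\E_x\int_0^T1_{\{X=k_i,\,|M_U|\leqslant K_0\}}\ee^{-\kappa M_i}\,\dd t\leqslant C\Big(1+\eps T+\E_x\int_0^Ty_i\,\dd t\Big).\]
The restriction to $X=k_i$ can be removed. With probability at least $1/C$, no clock rings in the next unit of time and $X$ ends in $k_i$. Hence, for any function $f$ of $m$ with values in $[0,1]$,
\begin{equation}\label{mix}
\E_x\int_0^Tf(M)\,\dd t\leqslant1+C\,\E_x\int_0^Tf(M)1_{\{X=k_i\}}\,\dd t.
\end{equation}
Combining these bounds, $I_i(T)\leqslant C_1(F(x)+\eps T+\E_x\int_0^Ty_i\,\dd t)$ for some $C_1$.

Since $y_i\leqslant C1_{\{m_i<c_i\}}$, we can choose $K$ such that $C_1y_i\leqslant\frac12F\ee^{-\kappa m_i}$ for $|m_U|>K$. That part of the integral can be absorbed into $I_i(T)$, which is finite. Using \eqref{mix} again, we arrive at
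\begin{equation}\label{I2}
I_i(T)\leqslant C\Big(F(x)+\eps T+\E_x\int_0^T1_{\{X=k_i,\,|M_U|\leqslant K,\,M_i<c_i\}}\,\dd t\Big).
\end{equation}
Here $C$ does not depend on $T$. The same proof applies to the critical network itself, with $\eps=0$.

\step{The effective routing matrix.}
For $i\in B$, the {\it $i$-th face network} is the critical network with $B\setminus\{i\}$ saturated. Its state is $\zeta=(k,m_U,m_i)$, and each $y_{ij}$ is a function of $\zeta$. By Theorem \ref{T1}(a) it is itself critical, with the single bottleneck $i$. It has the same functions $H_i$ and $y_i$.

Apply \eqref{AH} and \eqref{I2} to this network, with $\eps=0$. As $y_i\leqslant CF\ee^{-\kappa m_i}$, there is a finite set ${\mathscr F}$ of states such that
\[\E_xH_i(X(T),M(T))-H_i(x)=\E_x\int_0^Ty_i\,\dd t\leqslant CF(x)+C\,\E_x\int_0^T1_{\mathscr F}\,\dd t.\]
The left side tends to infinity by Theorem \ref{T1}(b). So the face network is recurrent, and it is null recurrent because it is critical. Let $\omega_i$ be its invariant measure, which is unique up to a factor. By Doeblin's ratio limit theorem \cite{CHU}, ratios of expected occupation times of states converge to the corresponding ratios of $\omega_i$. Fatou's lemma then gives $\omega_i(y_i)\leqslant C\omega_i({\mathscr F})<\infty$. We can thus define
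\begin{equation}\label{Pdef}
P_{ij}:=\frac{\omega_i(y_{ij})}{\omega_i(y_i)}\quad(j\in B\cup\{0\}),\qquad P:=(P_{ij})_{i,j\in B},\qquad R:=I-P^{\rm T}.
\end{equation}
By \eqref{pos}, the denominator and $P_{ij_i}$ are positive. Iterating $i\mapsto j_i$ leads to $0$. This proves the following.

\begin{proposition}
Each face network is null recurrent, and $0<\omega_i(y_i)<\infty$. The matrix $P$ is substochastic, has zero diagonal, and has spectral radius less than $1$.
\end{proposition}

\step{Bounds on the diffusion scale.}
Fix $t_0$; constants may now depend on it. We claim that for $T\leqslant Nt_0$, integers $p\geqslant2$ and $i\in B$,
\begin{equation}\label{mom}
\E_{k,0}|M(T)|^p\leqslant C_p(1+T)^{p/2},\qquad\sup_x\E_x\int_0^T\ee^{-\kappa M_i}\,\dd t\leqslant C\sqrt{1+T}.
\end{equation}
By \eqref{AH}, \eqref{sand} and $2\eps H_j\leqslant1+\eps^2H_j^2$,
\[\AN H_j^p\leqslant pH_j^{p-1}(y_j+C\eps)+CH_j^{p-2}\leqslant C\big(F+H_j^{p-2}+\eps^2H_j^p\big).\]
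By \eqref{Fb} and Jensen's inequality, $v(t):=(\E_{k,0}H_j(X(t),M(t))^p)^{2/p}\geqslant1$ satisfies $v'\leqslant C(1+v/N)$. Gronwall's lemma, together with \eqref{Fb} for $M_U$, gives the first bound.

By monotonicity it suffices to prove the second bound for $x=(k,0)$. We show that $I_i(T)\leqslant C\sqrt{1+T}$ by induction on $\rho(i)$. The indicator in \eqref{I2} is at most $Cy_{ij_i}$ by \eqref{pos}. By \eqref{cut} and \eqref{AH},
\[\E_x\int_0^Ty_{ij_i}\,\dd t\leqslant\sum_{j\in B_i}\E_xH_j(X(T),M(T))+C\eps T+C\sum_{l\in B\setminus B_i}I_l(T).\]
Each term on the right is at most $C\sqrt{1+T}$, the last one by the induction hypothesis. This proves \eqref{mom}.

\step{Limit points.}
Assume that $\sup_N\E F_0<\infty$. We make no assumption on $M_B(0)$ yet, and regard $\eps M_B(0)$ as an element of the compact space $[0,\infty]^B$. Put
\[Z_j^{(N)}(t):=\eps H_j(X(Nt),M(Nt)),\qquad Y_{ij}^{(N)}(t):=\eps\int_0^{Nt}y_{ij}\,\dd u,\qquad Y_i^{(N)}:=\sum_{j\in B\cup\{0\}}Y^{(N)}_{ij}.\]
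By \eqref{Fb} and \eqref{sand}, both $\eps M_U(N\cdot)$ and $Z^{(N)}-\eps M_B(N\cdot)$ tend to zero in probability, uniformly on compact intervals. By \eqref{AH},
\begin{equation}\label{dec}
Z_j^{(N)}=Z_j^{(N)}(0)+\Xi_j^{(N)}+Y_j^{(N)}-\sum_{i\in B}Y_{ij}^{(N)},
\end{equation}
where $\Xi^{(N)}_j(t)$ is the sum of $N^{-1}\int_0^{Nt}\sqrt N(\AN-\A)H_j\,\dd u$ and a martingale with jumps $O(\eps)$.

By \eqref{mom}, the expected time in $[0,Nt]$ during which some bottleneck server idles is $O(\sqrt N)$. By \eqref{Fb}, the empirical laws of $(X,M_U)$ over $[0,Nt]$ are tight. Apply Dynkin's formula to the indicator of a state $\xi$ and divide by $N$. This shows that every limit of these laws solves the balance equations of the $B$-saturated network. So they converge in probability to $\Pi$.

The drift and the predictable covariation of $\Xi^{(N)}$ have bounded integrands. Outside the idle periods these integrands converge uniformly to those in \eqref{thG}. The drift and the covariation therefore converge to $\theta t$ and $\Gamma t$. By the martingale central limit theorem \cite[Thm.~7.1.4]{EK}, $\Xi^{(N)}$ converges to a Brownian motion $\Xi$ with drift $\theta$ and covariance $\Gamma$.

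For $i\in B$ and a state $\zeta$ of the $i$-th face network, define
\[O^{(N)}_{i,\zeta}(t):=\eps\int_0^{Nt}1_{\{(X,M_U,M_i)=\zeta\}}\,\dd u.\]
By \eqref{mom}, its expected increase in the $h$ time units after any stopping time is at most $C_\zeta\eps\sqrt{1+Nh}$. These continuous processes are thus tight, by Aldous' criterion. We have $Y^{(N)}_{ij}=\sum_\zeta y_{ij}(\zeta)O^{(N)}_{i,\zeta}$. By \eqref{I1} and \eqref{mom}, the terms with $|m_U|>L$ have total expectation $O(\ee^{-\delta L})$ at time $t_0$, uniformly in $N$. Only finitely many nonzero terms remain.

Every subsequence therefore has a further subsequence along which $Z^{(N)}(0)$, $\Xi^{(N)}$, all $O^{(N)}_{i,\zeta}$ and all $Y^{(N)}_{ij}$ converge jointly. The limits are continuous, and
\begin{equation}\label{lim}
Y_{ij}=\sum_\zeta y_{ij}(\zeta)O_{i,\zeta},\qquad Z_j:=Z_j(0)+\Xi_j+Y_j-\sum_{i\in B}Y_{ij}\geqslant0.
\end{equation}
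The martingales in \eqref{dec} are bounded in $L^2$, so $\Xi(t)-\theta t$ is a martingale in the filtration generated by all the limits. By L\'evy's theorem, $\Xi$ is a Brownian motion in that filtration, and it is independent of $Z(0)$.

We realize the convergence almost surely, including that of the countably many error terms above and below. Since $O^{(N)}_{i,\zeta}$ increases only when $Z_i^{(N)}\leqslant C_\zeta\eps$, the measures $\dd O_{i,\zeta}$ and $\dd Y_i$ are carried by $\{t:Z_i(t)=0\}$.

\step{Local equilibrium on a face.}
Let $1_\zeta$ be the indicator of $\{(k,m_U,m_i)=\zeta\}$. By \eqref{mom}, its Dynkin martingale has variance $O(\sqrt N)$ at time $Nt$. Hence, in probability and uniformly on compact intervals,
\begin{equation}\label{bal}
\eps\int_0^{Nt}\AN1_\zeta\,\dd u\to0.
\end{equation}
We draw two conclusions.

First, let $\zeta=(k,m_U,m_i)$ and $\zeta'=(k',m_U,m_i)$ with $k'\neq k$. Then $\AN1_\zeta\geqslant q^{(N)}_{k'k}1_{\zeta'}-C1_\zeta$, whatever the other queue lengths are. So \eqref{bal} gives $q_{k'k}\,\dd O_{i,\zeta'}\leqslant C\,\dd O_{i,\zeta}$. As $Q$ is irreducible, the null sets of $\dd O_{i,\zeta}$ do not depend on $k$. With \eqref{pos} and \eqref{lim}, this yields
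\begin{equation}\label{ac}
\dd Y_i\ll\dd Y_{ij_i}.
\end{equation}

Second, let $[u,t]$ be an interval on which $Z_j>0$ for all $j\in B\setminus\{i\}$. For large $N$, all servers at these nodes are busy throughout $[Nu,Nt]$. During that time $\AN$ acts on $1_\zeta$ as the generator of the face network, with coefficients perturbed by $O(\eps)$. Only finitely many states are involved. By \eqref{bal}, the numbers $O_{i,\zeta}(t)-O_{i,\zeta}(u)$ form a nonnegative solution of the balance equations of the face network. By recurrence they are a multiple of $\omega_i$. Hence
\begin{equation}\label{face}
\dd Y_{ij}=P_{ij}\,\dd Y_i\quad\text{on }\{t:Z_l(t)>0\text{ for all }l\in B\setminus\{i\}\}.
\end{equation}

\step{Corners.}
For $i\neq j$ in $B$, let ${\mathscr C}_{ij}:=\{t:Z_i(t)=Z_j(t)=0\}$, and let ${\mathscr C}$ be the union of these sets. We show that no $\dd Y_i$ charges ${\mathscr C}$. When considering ${\mathscr C}_{ij}$ we may assume that $Z_i(0)$ and $Z_j(0)$ are finite, as the set is empty otherwise.

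Apply It\^o's formula to $f_\eta:=(Z_i^2+Z_j^2+\eta)^{1/2}$. The gradient is bounded by $1$. The Hessian is positive semidefinite with trace at least $1/f_\eta$. As $\Gamma$ is positive definite, $\int_0^t\dd u/f_\eta$ is bounded in probability as $\eta\downarrow0$. By monotone convergence,
\begin{equation}\label{inv}
\int_0^t\frac{\dd u}{Z_i(u)+Z_j(u)}<\infty\quad\text{a.s.}
\end{equation}
In particular, ${\mathscr C}_{ij}$ has Lebesgue measure zero.

We use two facts on local times \cite[Thm.~VI.1.7]{RY}. The local time $L^a$ of a continuous semimartingale is right-continuous in $a$. If the semimartingale is nonnegative, then $\dd L^0$ is twice the restriction of its finite-variation part to its zero set. The occupation formula and \eqref{inv} give $\int_0^\infty a^{-1}L_t^a(Z_i+Z_j)\,\dd a<\infty$, so $L^0(Z_i+Z_j)=0$. Let $\Phi_j$ be the finite-variation part of $Z_j$. It follows that $\dd\Phi_i+\dd\Phi_j$ vanishes on ${\mathscr C}_{ij}$. Both terms are nonnegative measures there, by the second fact applied to $Z_i$ and to $Z_j$. So both vanish.

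Consequently $\dd Y_j=\sum_l\dd Y_{lj}$ on ${\mathscr C}\cap\{Z_j=0\}$, while $\dd Y_j=0$ on $\{Z_j>0\}$. Thus $\dd Y_j-\sum_l\dd Y_{lj}\leqslant0$ on ${\mathscr C}$ for every $j$. The inequality \eqref{cut} passes to the limit, and gives
\[\dd Y_{ij_i}\leqslant\sum_{l\in B\setminus B_i}\dd Y_l\quad\text{on }{\mathscr C}.\]
By \eqref{ac} and induction on $\rho(i)$, every $\dd Y_i$ vanishes on ${\mathscr C}$. Together with \eqref{face}, this shows that every limit point satisfies
\begin{equation}\label{final}
Y_{ij}=P_{ij}Y_i,\qquad Z=Z(0)+\Xi+RY\geqslant0,\qquad\int_0^\infty1_{\{Z_i>0\}}\,\dd Y_i=0.
\end{equation}

\step{Functional central limit theorem.}
Suppose now that $Z(0)$ is finite. For a nonnegative $P$ with zero diagonal and spectral radius less than $1$, the last two relations in \eqref{final} have a unique continuous solution $(Z,Y)$ with $Y$ nondecreasing and $Y(0)=0$, for every continuous path $\Xi$ starting at $0$ \cite{HR}. The process $Z$ is the reflected Brownian motion ${\rm RBM}(\theta,\Gamma,R)$. Thus the law of $Z(0)$ determines the law of the limit.

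The condition $\sup_N\E F_0<\infty$ can be relaxed to tightness of $M_U(0)$. To do so, replace $M_U(0)$ by $0$ when $|M_U(0)|>L$. This changes the process with a probability that is uniformly small for large $L$, and it does not change the limit. We have proved our main result.

\begin{theorem}\label{T2}
Consider any critical open network, and networks approaching it as in \eqref{HT}. Assume that $N^{-1/2}M_B(0)$ converges in law to $Z(0)\in[0,\infty)^B$ and that $M_U(0)$ is tight. Then, weakly in the Skorokhod space,
\[N^{-1/2}\big(M_B(N\cdot),M_U(N\cdot)\big)\Rightarrow(Z,0),\]
where $Z$ is ${\rm RBM}(\theta,\Gamma,R)$ started from $Z(0)$, with $\theta$ and $\Gamma$ given by \eqref{thG} and $R$ by \eqref{Pdef}.
\end{theorem}

\begin{remark}{\em
Suppose that $\mu_{ij}(k)=\mu_i(k)p_{ij}$ for a fixed routing matrix $(p_{ij})$. Then $a_{lj}$ does not depend on $\xi$, and $\omega_i$ cancels in \eqref{Pdef}. We recover the classical reflection matrix \cite{CM,REI}, built from the routing chain observed on $B$.\hfill$\Diamond$}
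\end{remark}

\section{Extensions, ramifications}
We first pass to the stationary regime. We then compute $P$ and compare the network with its averaged version.

\subsection{Stationary regime}
Assume that $R^{-1}\theta<0$. Then ${\rm RBM}(\theta,\Gamma,R)$ has a unique stationary law \cite{HW}, say that of $Z(\infty)$. Moreover $\E_z|Z(t)|\to\E|Z(\infty)|<\infty$, uniformly for $z$ in compact sets, by the geometric ergodicity proved in \cite{BL07}. Choose $L>\E|Z(\infty)|+3$, and then $t_0$, such that $\E_z|Z(t_0)|\leqslant L-3$ for $|z|\leqslant L$. We claim that for large $N$
\begin{equation}\label{drain}
\eps\,\E_{k,m}|M(Nt_0)|\leqslant L-2\quad\text{whenever }\eps|m|\leqslant L.
\end{equation}
Take any sequence of such initial states, and let $\tau:=N^{2/3}$. As $F_0\leqslant\ee^{C\sqrt N}$, \eqref{Fb} gives $\sup_N\E F_\tau<\infty$. By \eqref{contr}, $|M(t)|$ is at most $|m|$ plus the population of the network started empty. So by \eqref{mom}, $\eps|M(Nt_0)|$ has bounded moments, and along subsequences $\eps M_B(\tau)$ converges to some $Z(0)$ with $|Z(0)|\leqslant L$. Theorem \ref{T2}, applied from time $\tau$, gives $\limsup\eps\E|M(Nt_0)|\leqslant L-3$. This proves \eqref{drain}.

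If $v:=\eps|m|>L$, choose $m'\leqslant m$ with $|m'|=\lfloor L\sqrt N\rfloor$, and let $M'$ start from $m'$. By \eqref{contr},
\[\eps|M(Nt_0)|\leqslant v+\chi,\qquad\chi:=\eps\big(|M'(Nt_0)|-|m'|\big).\]
Here $\E\chi\leqslant-1$ by \eqref{drain}, and $\chi$ has bounded moments. Expanding the power, we get for integers $p\geqslant2$
\[\E_{k,m}\big(\eps|M(Nt_0)|\big)^p\leqslant v^p-v^{p-1}+C_p.\]
After enlarging $C_p$, this also holds for $v\leqslant L$. By Foster's criterion the $N$-th network is stable. Its stationary law has finite moments by Section 3.2, so integrating the inequality gives $\E(\eps|M|)^{p-1}\leqslant C_p$. Also $\E F\leqslant C$ in stationarity, by \eqref{Fb} and Fatou's lemma. By Theorem \ref{T2}, every limit point of the stationary laws of $\eps M_B$ is stationary for the RBM. It is therefore the law of $Z(\infty)$.

For a converse, drop the assumption on $\theta$, and suppose that the networks are stable along a subsequence. Start them in stationarity, so that $\E F_0\leqslant C$ and $\E Z^{(N)}(1)=\E Z^{(N)}(0)$. By the Markov property and \eqref{mom},
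\[\E\,Y_i^{(N)}(1)^2\leqslant2\Big(\sup_x\E_xY_i^{(N)}(1)\Big)^2\leqslant C.\]
Recall that \eqref{final} was proved without assuming tightness of $\eps M_B(0)$. Taking expectations in \eqref{dec} and passing to a limit point gives $\theta+R\,\E Y(1)=0$. Hence $R^{-1}\theta\leqslant0$. We have thus shown the following.

\begin{theorem}\label{T3}
Consider a critical open network, and networks approaching it as in \eqref{HT}.

{\rm(a)} If $R^{-1}\theta<0$, the $N$-th network is stable for all large $N$. In stationarity, $N^{-1/2}M_B$ converges to $Z(\infty)$ in law and with all moments, and $M_U$ has an exponential moment bounded uniformly in $N$.

{\rm(b)} If $R^{-1}\theta$ has a positive component, the $N$-th network is unstable for all large $N$.
\end{theorem}

\subsection{Networks in which all nodes are bottlenecks}
Let all $c_i=1$, and put $u_i(k):=\lambda_i(k)+\sum_l\mu_{li}(k)$. Call the network {\it balanced} if $b_i=u_i-\mu_i$ has $\pi$-mean zero for every $i$. By Theorem \ref{T1}, this means that it is critical with $B=V$. Then $h_j=Db_j$, where $D$ is the deviation matrix of $X$. With $\Sigma:={\rm diag}\{\pi\}D+D^{\rm T}{\rm diag}\{\pi\}$ as in \cite{MSB}, \eqref{thG} becomes
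\begin{equation}\label{Gam}
\Gamma=\sum_i\bar\lambda_ie_ie_i^{\rm T}+\sum_{i,j}\bar\mu_{ij}(e_j-e_i)(e_j-e_i)^{\rm T}+\big(b_i^{\rm T}\Sigma\, b_j\big)_{i,j\in V}.
\end{equation}

The $i$-th face network is the reflection at zero of a walk that moves up at rate $u_i(X)$ and down at rate $\mu_i(X)$. Its wasted rings are the epochs at which the walk reaches a new minimum. At these epochs $X$ forms a Markov chain with transition matrix $G$, where $G_{k\ell}$ is the probability that the walk, started with $X=k$, first goes down one level with $X=\ell$. This is Neuts' matrix \cite{NEU}, the minimal nonnegative solution of
\[{\rm diag}\{\mu_i\}+\big(Q-{\rm diag}\{u_i+\mu_i\}\big)G+{\rm diag}\{u_i\}G^2=0.\]
It is stochastic by recurrence. Its columns with $\mu_i(\ell)>0$ are positive and the others vanish, so it has a unique invariant probability vector $g^{(i)}$. The long-run fraction of wasted rings that occur in state $k$ equals $g^{(i)}_k$. By the ratio ergodic theorem, it is also proportional to $\omega_i(k,0)\mu_i(k)$. Substituting in \eqref{Pdef} gives the following.

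\begin{proposition}\label{PG}
In a balanced single-server network,
\[P_{ij}=\sum_{k:\,\mu_i(k)>0}g_k^{(i)}\,\frac{\mu_{ij}(k)}{\mu_i(k)}.\]
\end{proposition}

For $E=\{0,1\}$ this is explicit. Let $q_k$ be the rate out of state $k$, and $q:=q_0+q_1$. Fix $i$, abbreviate $u_k:=u_i(k)$ and $s_k:=\mu_i(k)$, and assume $s_0,s_1>0$. Put $\bar s:=\pi_0s_0+\pi_1s_1$. By balance $(s_0-u_0)(s_1-u_1)\leqslant0$, so
\begin{equation}\label{root}
(s_0-u_0z)(s_1-u_1z)=q\bar sz
\end{equation}
has exactly one root $z\in(0,1)$. With $\psi_k:=(1-z)(s_k-u_kz)/z$, equation \eqref{root} reads $\psi_0\psi_1=q_1\psi_0+q_0\psi_1$. Hence $w:=(q_0,\,q_0-\psi_0)^{\rm T}$ solves $(Q+{\rm diag}\{\psi\})w=0$. This says that $z^mw_k$ is harmonic for the walk. Optional stopping gives $Gw=zw$, so $g^{(i)}w=0$. Therefore
\begin{equation}\label{g1}
g_1^{(i)}=\frac{q_0}{\psi_0}=\pi_1\,\frac{s_1-u_1z}{\bar s\,(1-z)}.
\end{equation}
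Keep $\pi$ fixed. As $q\to\infty$ we have $z\to0$, and $P_{ij}$ tends to the averaged routing probability. If $u_1>s_1$ and $q\downarrow0$, then $z\to s_1/u_1$ and $g_1^{(i)}\to0$.

\subsection{Comparison with the averaged network}
Take a balanced open single-server network with constant rates $\bar\lambda,\bar\mu$. Let $P^\circ$ be substochastic with spectral radius less than $1$, and put $P^\circ_{i0}:=1-\sum_{j\in V}P^\circ_{ij}$. Call $P^\circ$ {\it compatible} if $P^\circ_{ij}=0$ whenever $\bar\mu_{ij}=0$, for $j\in V\cup\{0\}$.

For such $P^\circ$ we build a two-state modulation. In state $0$ there are no arrivals, the routing matrix is $P^\circ$, and the vector of service rates is $(I-(P^\circ)^{\rm T})^{-1}{\bf 1}$. Then $b_i(0)=-1$ for all $i$. Define the rates in state $1$ so that the averages are $\bar\lambda,\bar\mu$. For small $\pi_0$ they are nonnegative, with $\mu_i(1)>0$, and balance forces $b_i(1)>0$. Letting $q\downarrow0$ in \eqref{g1} and using Proposition \ref{PG}, we obtain the following.

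\begin{proposition}\label{Pany}
For every balanced open single-server network with constant rates and every compatible $P^\circ$, there are two-state modulated networks with these averaged rates for which $P$ is arbitrarily close to $P^\circ$.
\end{proposition}

In the link model of Remark \ref{Rlink} with all $f_{ij}=1$, the error made by averaging has a sign. Use clocks of constant rates $\mu_{ij}$, independent of $X$, and let a served client join $j$ if the link is up. Given the clocks, $M(t)$ is a nondecreasing function of the block states at the ring epochs. Under stationarity, the block states at finitely many epochs satisfy the FKG lattice condition, since the blocks are independent and their transition matrices have positive determinant. Increasing functions of them are thus positively correlated \cite{FKG}.

If the network is stable, let $t\to\infty$ and put $\beta_i:=\E(M_i\wedge c_i)<c_i$. Flow balance gives
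\[\beta_j\mu_j=\lambda_j+\sum_i\mu_{ij}\,\E\big[(M_i\wedge c_i)\,{\mathbb I}(i,j,X)\big]\geqslant\lambda_j+\sum_i\beta_i\bar\mu_{ij}.\]
So the solution of the averaged traffic equations is at most $\beta_j\mu_j<c_j\mu_j$ at each node $j$.

\begin{proposition}
In the link model in which all blocked clients are lost, stability of the network implies stability of the averaged network.
\end{proposition}

The first example below shows that the converse is false.

\section{Examples}
Both examples use the link model with single servers, one block, and all blocked clients lost. State $1$ is `up'. In this section $\pi:=q_0/q$ is the fraction of time that the links are up.

\subsection{Stability of a three-node tandem}
Clients arrive at rate $\lambda$ and visit nodes $1,2,3$ in this order. The service rates are $\mu_1,\mu_2,\mu_3$, with $\mu_3<\pi\mu_2$. The averaged network is stable if and only if $\lambda<\min\{\mu_1,\mu_3/\pi^2\}$.

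By Theorem \ref{T1}, the first two nodes are stable if and only if $\lambda<\min\{\mu_1,\mu_2/\pi\}$. By Burke's theorem, node $2$ then receives in stationarity a Poisson stream of rate $\lambda$ during the up-times. Let $\varrho\in(0,1)$ solve
\begin{equation}\label{tand}
\lambda=\mu_2\varrho\,(1+w),\qquad w:=\frac{q_1}{q_0+\mu_2(1-\varrho)}.
\end{equation}
The balance equations of $(X,M_2)$ are solved by the weights $\varrho^m$ at $(1,m)$, $w\varrho^m$ at $(0,m)$ for $m\geqslant1$, and $(q_1+\mu_2w\varrho)/q_0$ at $(0,0)$. Hence $\PP(X=1,M_2>0)=\pi\varrho$, and $d_3(\{3\})=\pi\mu_2\varrho-\mu_3$.

In \eqref{tand}, $\lambda$ is increasing in $\varrho$. By Theorem \ref{T1}, the tandem is stable if and only if
\[\lambda<\min\Big\{\mu_1,\ \frac{\mu_3}{\pi}\cdot\frac{q+\mu_2-\mu_3/\pi}{\pi q+\mu_2-\mu_3/\pi}\Big\}.\]
The second term increases from $\mu_3/\pi$ to $\mu_3/\pi^2$ as $q$ runs from $0$ to $\infty$. For large $\mu_1$ and slow links, averaging overestimates the capacity by a factor close to $1/\pi$.

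\subsection{Heavy traffic in a symmetric fully connected network}
This is the single-server version of \cite[Section 6.4]{MSB}. There are $n\geqslant2$ nodes, each with arrival rate $\lambda$. We take $\mu_{ij}=\nu/(n-1)$ for distinct nodes $i,j$ and $\mu_{i0}=\mu_0$, and put $\sigma:=\nu+\mu_0$. By Theorem \ref{T1}, the network is stable if and only if $\lambda<\lambda_{\rm c}:=\sigma-\nu\pi$. At $\lambda_{\rm c}$ it is balanced.

Let $z\in(0,1)$ solve $(\sigma-\lambda_{\rm c}z)(\sigma-(\lambda_{\rm c}+\nu)z)=q\sigma z$. By \eqref{g1}, for $i\neq j$,
\[P_{ij}=\frac{\nu\pi^*}{(n-1)\sigma},\qquad\pi^*:=\pi\Big(1-\frac{\nu(1-\pi)z}{\sigma(1-z)}\Big)<\pi.\]
So the reflection matrix differs from the averaged one at every finite link speed. For instance, $\nu=2$, $\mu_0=0$, $\pi=\frac12$ and $q=\frac34$ give $z=\frac12$ and $\pi^*=\frac14$.

Take $\lambda=\lambda_{\rm c}-\eps$, so that $\theta=-{\bf 1}$ and Theorem \ref{T3}(a) applies. As $R$ is symmetric, the reflection terms vanish in It\^o's formula for $Z^{\rm T}R^{-1}Z$. In stationarity we get
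\[2\cdot{\bf 1}^{\rm T}R^{-1}\E Z(\infty)={\rm tr}(R^{-1}\Gamma).\]
By \eqref{Gam}, $\Gamma$ has eigenvalue $2\lambda_{\rm c}+2n\nu^2\pi(1-\pi)/q$ on ${\bf 1}$, and eigenvalue $2\sigma+2\nu\pi/(n-1)$ on its orthogonal complement. The corresponding eigenvalues of $R$ are $1-\nu\pi^*/\sigma$ and $1+\nu\pi^*/((n-1)\sigma)$. The stationary total population therefore satisfies
\[\lim_{\lambda\uparrow\lambda_{\rm c}}(\lambda_{\rm c}-\lambda)\,\E|M|=\lambda_{\rm c}+\frac{n\nu^2\pi(1-\pi)}q+(n-1)(\sigma-\nu\pi^*)\,\frac{(n-1)\sigma+\nu\pi}{(n-1)\sigma+\nu\pi^*}.\]
With the averaged reflection matrix the last term would be $(n-1)\lambda_{\rm c}$, which is strictly smaller.

\section{Concluding remarks}
For Markovian open networks with finitely many servers per node and modulated routing, we have characterized stability and identified the Brownian limit at every critical point. The drift and covariance of the limit are averages over the stationary saturated network. The reflection directions are averages over the null recurrent face networks. When non-bottleneck nodes are present, these involve chains on infinite state spaces, and we do not claim closed forms in general.

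Three questions remain open. (i)~Our coupling needs exponential service times, and it does not extend directly to phase-type ones. (ii)~We have not treated links that slow down relative to the queues as $N\to\infty$, the analogue of $\alpha<1$ in \cite{MSB}. The limiting covariance can then be singular, so that the corner argument fails. (iii)~Rerouting rules that use the queue lengths, in addition to the link states, fall outside our model.

{\small
\begin{thebibliography}{99}
\bibitem{BF} {\sc F. Baccelli} and {\sc S. Foss} (1995). On the saturation rule for the stability of queues. {\it Journal of Applied Probability} {\bf 32}, pp.\ 494-507.
\bibitem{BP} Backpressure transport in dynamic networks: a stability criterion and exact Ising-phase thresholds (2026). {\it ArXiv}: {\tt 2612.15263}.
\bibitem{BJL} {\sc S. Borst, M. Jonckheere,} and {\sc L. Leskel\"a} (2008). Stability of parallel queueing systems with coupled service rates. {\it Discrete Event Dynamic Systems} {\bf 18}, pp.\ 447-472.
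\bibitem{BL07} {\sc A. Budhiraja} and {\sc C. Lee} (2007). Long time asymptotics for constrained diffusions in polyhedral domains. {\it Stochastic Processes and their Applications} {\bf 117}, pp.\ 1014-1036.
\bibitem{BL09} {\sc A. Budhiraja} and {\sc C. Lee} (2009). Stationary distribution convergence for generalized Jackson networks in heavy traffic. {\it Mathematics of Operations Research} {\bf 34}, pp.\ 45-56.
\bibitem{BLIU} {\sc A. Budhiraja} and {\sc X. Liu} (2011). Multiscale diffusion approximations for stochastic networks in heavy traffic. {\it Stochastic Processes and their Applications} {\bf 121}, pp.\ 630-656.
\bibitem{CM} {\sc H. Chen} and {\sc A. Mandelbaum} (1991). Stochastic discrete flow networks: diffusion approximations and bottlenecks. {\it Annals of Probability} {\bf 19}, pp.\ 1463-1519.
\bibitem{CHU} {\sc K.L. Chung} (1967). {\it Markov Chains with Stationary Transition Probabilities}, 2nd ed. Springer.
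\bibitem{CMW} {\sc C. da Costa, M. Menshikov,} and {\sc A. Wade} (2023). Passage-times for partially-homogeneous reflected random walks on the quadrant. {\it ArXiv}: {\tt 2307.07458}.
\bibitem{DVZ} {\sc J.-P. Dorsman, M. Vlasiou,} and {\sc B. Zwart} (2015). Heavy-traffic asymptotics for networks of parallel queues with Markov-modulated service speeds. {\it Queueing Systems} {\bf 79}, pp.\ 293-319.
\bibitem{EK} {\sc S. Ethier} and {\sc T. Kurtz} (1986). {\it Markov Processes: Characterization and Convergence}. Wiley.
\bibitem{FKG} {\sc C. Fortuin, P. Kasteleyn,} and {\sc J. Ginibre} (1971). Correlation inequalities on some partially ordered sets. {\it Communications in Mathematical Physics} {\bf 22}, pp.\ 89-103.
\bibitem{GZ} {\sc D. Gamarnik} and {\sc A. Zeevi} (2006). Validity of heavy traffic steady-state approximations in generalized Jackson networks. {\it Annals of Applied Probability} {\bf 16}, pp.\ 56-90.
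\bibitem{GM} {\sc J. Goodman} and {\sc W. Massey} (1984). The non-ergodic Jackson network. {\it Journal of Applied Probability} {\bf 21}, pp.\ 860-869.
\bibitem{HR} {\sc J.M. Harrison} and {\sc M. Reiman} (1981). Reflected Brownian motion on an orthant. {\it Annals of Probability} {\bf 9}, pp.\ 302-308.
\bibitem{HW} {\sc J.M. Harrison} and {\sc R. Williams} (1987). Brownian models of open queueing networks with homogeneous customer populations. {\it Stochastics} {\bf 22}, pp.\ 77-115.
\bibitem{HG} {\sc D. Hurtado-Lange} and {\sc I. Grosof} (2026). Markov modulated JSQ in heavy traffic via the Poisson equation. {\it ArXiv}: {\tt 2603.00387}.
\bibitem{KDO} {\sc R. Krenzler, H. Daduna,} and {\sc S. Otten} (2014). Randomization for Markov chains with applications to networks in a random environment. {\it ArXiv}: {\tt 1407.8378}.
\bibitem{KUR} {\sc T. Kurtz} (1992). Averaging for martingale problems and stochastic approximation. In: {\it Applied Stochastic Analysis}, pp.\ 186-209. Springer.
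\bibitem{LIG} {\sc T. Liggett} (1999). {\it Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer.
\bibitem{LOY} {\sc R. Loynes} (1962). The stability of a queue with non-independent inter-arrival and service times. {\it Proceedings of the Cambridge Philosophical Society} {\bf 58}, pp.\ 497-520.
\bibitem{MSB} {\sc M. Mandjes, N. Starreveld,} and {\sc R. Bekker} (2017). Queues on a dynamically evolving graph. {\it ArXiv}: {\tt 1712.01573}.
\bibitem{MT} {\sc S. Meyn} and {\sc R. Tweedie} (1993). Stability of Markovian processes III: Foster-Lyapunov criteria for continuous-time processes. {\it Advances in Applied Probability} {\bf 25}, pp.\ 518-548.
\bibitem{MIY} {\sc M. Miyazawa} (2026). Partially state-dependent generalized Jackson network and its heavy traffic limit: nonstandard semimartingale approaches. {\it ArXiv}: {\tt 2612.05658}.
\bibitem{NEU} {\sc M. Neuts} (1981). {\it Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins University Press.
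\bibitem{REI} {\sc M. Reiman} (1984). Open queueing networks in heavy traffic. {\it Mathematics of Operations Research} {\bf 9}, pp.\ 441-458.
\bibitem{RW} {\sc M. Reiman} and {\sc R. Williams} (1988). A boundary property of semimartingale reflecting Brownian motions. {\it Probability Theory and Related Fields} {\bf 77}, pp.\ 87-97.
\bibitem{RY} {\sc D. Revuz} and {\sc M. Yor} (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\bibitem{SZP} {\sc W. Szpankowski} (1994). Stability conditions for some distributed systems: buffered random access systems. {\it Advances in Applied Probability} {\bf 26}, pp.\ 498-515.
\end{thebibliography}}

\end{document}
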